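# Short Proofs for Learning Languages from Positive Data and Negative Counterexamples

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Kinber proved that a learner that must stabilize on a correct grammar loses no power if its negative counterexamples are delayed arbitrarily, or are replaced by bare reports that a counterexample exists. We give a short proof of this theorem. The learner guesses a finite table of the teacher's answers, and needs neither locking sequences nor membership tests. We also simplify their proof that negative counterexamples cannot replace an informant, using a single search that always succeeds. Their third headline result is that one error suffices for behaviourally correct learning of all recursively enumerable languages. For this result we only condense the original argument.

## 1 Introduction

Gold [Gol67] considered two sources of information for learning a language in the limit. A *text* lists the members of the language, and an *informant* classifies members and non-members alike. His learners must settle on one correct grammar (**Ex**-learning). In the behaviourally correct variant (**Bc**-learning) [Bār74,CL82,CS83], the grammar may keep changing, provided that it is almost always correct. Angluin [Ang88] studied learners that question a teacher, for example by asking whether a proposed language is a subset of the target.

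Jain and Kinber [JK08] joined these approaches. Their learner reads a text and receives a negative counterexample whenever its conjecture is not a subset of the target. They single out three results.

**(A)** For **Ex**-learning, delayed counterexamples are as good as immediate ones, and so are mere reports that a counterexample exists [JK08, Theorem 43 and the remarks after it].

**(B)** Some class is **Ex**-learnable from informants, but with counterexamples it is neither **Bc**-learnable nor **Ex**-learnable with finitely many errors [JK08, Theorems 45 and 19].

**(C)** With counterexamples and one error, the class of all recursively enumerable languages is **Bc**-learnable [JK08, Theorem 52].

Related models have been studied with boundedly many queries [JK06] and in program synthesis [JS17]; see also the survey [JK07]. We know of no later proofs of (A)–(C) that are simpler than the originals, so we compare with those.

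We take (A), which heads their list, as the main theorem. Its original proof adapts the locking sequences of Blum and Blum [BB75] to learners with counterexamples, and shows that such sequences exist. The new learner then searches for one. To do so, it decides membership in the target through auxiliary conjectures, checks that the simulated counterexamples are the least ones, and examines all continuations of each candidate sequence.

Our proof omits all of these steps. On the text actually presented, a convergent learner uses finitely many grammars, so the teacher's answers form a finite table. We guess this table, and a falsely guessed counterexample is exposed when it appears in the text. The search is Gold's identification by enumeration. From [JK08] we keep the idea of testing several grammars at once by conjecturing their union.

The original proof of (B) interleaves two searches under a priority rule. It keeps a record of refuted grammars, whose updates change the simulated past, and it treats finite and infinite outcomes separately. We use a variant of the same witness class, together with the time-bounded replay of [JK08, Proposition 44]. One search then suffices, with no priorities and no such record.

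The original proof of (C) is already short. We merge its two loops into one and claim no new idea for it.

Sections 2 and 3 give the definitions. Section 4 proves (A), and Section 5 proves (B) and (C). No result of [JK08] is assumed.

## 2 Notation and Preliminaries

We write $N$ for the natural numbers, $\overline{L}$ for $N-L$, and $[0,m]$ for $\{0,\ldots,m\}$. Fix an acceptable numbering $W_0,W_1,\ldots$ of the class $\mathcal{E}$ of recursively enumerable (r.e.) sets. The number $j$ is a *grammar* for $W_j$, and $W_{j,k}$ is the finite part of $W_j$ enumerated within $k$ steps. For $a\in N$, $L=^aL'$ means that $L$ and $L'$ differ in at most $a$ elements, and $L=^*L'$ means that they differ in finitely many.

We use two standard facts [Rog67]. If $V_e$ is r.e. uniformly in $e$, then a grammar for $V_e$ can be computed from $e$ (the s-m-n theorem), and $W_e=V_e$ for some $e$ (Kleene's recursion theorem).

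A *text* for $L$ is an infinite sequence $T$ over $N\cup\{\#\}$ whose set of numerical entries, $\mathrm{content}(T)$, is $L$. Its first $n$ entries form $T[n]$. The letters $\sigma,\tau$ denote finite sequences, $|\sigma|$ is the length of $\sigma$, and $\tau\supseteq\sigma$ means that $\tau$ extends $\sigma$. As in [JK08], learners are total computable maps from finite data to grammars.

**Definition 1** [Gol67] A class $\mathcal{L}$ is in **InfEx** if some learner, given longer and longer initial segments of the characteristic function of any $L\in\mathcal{L}$, converges to a grammar for $L$.

## 3 Learning with Negative Counterexamples

A learner $\mathbf{M}$ now reads a text $T$ for $L$ together with a sequence $T'$ of answers from $N\cup\{\#\}$. The resulting *run* has the conjectures $j_n=\mathbf{M}(T[n],T'[n])$. We call $j_n$ *accepted* if $T'(n)=\#$, and *rejected* otherwise.

**Definition 2** [JK08] (a) The run is *legal* if

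- (L1) $W_{j_n}\subseteq L$ whenever $j_n$ is accepted, and
- (L2) $T'(n)\in W_{j_n}-L$ whenever $j_n$ is rejected.

(b) Let $a\in N\cup\{*\}$. A class $\mathcal{L}$ is in $\mathbf{NCEx}^a$ if some learner, in every legal run on every text for every $L\in\mathcal{L}$, converges to a grammar $j$ with $W_j=^aL$.

(c) $\mathbf{NCBc}^a$ is defined likewise, requiring only that $W_{j_n}=^aL$ for almost all $n$.

The superscript $0$ is omitted.

Our simulated teachers will be *rules*, that is, functions $p:N\to N\cup\{\#\}$. The *$p$-run* on $T$ is the run with $T'(n)=p(j_n)$ for all $n$. It need not be legal. Its steps $0,\ldots,n$ depend on $T$ only through $T[n]$. Induction on $n$ gives the following.

**Remark 3** If $q$ agrees with $p$ on the conjectures $j_0,\ldots,j_n$ of the $p$-run, then the $q$-run and the $p$-run have the same conjectures and answers at steps $0,\ldots,n$.

With the convention $\min\emptyset=\#$, each set $F\subseteq N$ gives a rule
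$$p_F(j)=\min(W_j\cap F).$$
The $p_{\overline{L}}$-run on a text for $L$ is always legal.

We next describe the weaker teachers. The models **D**1–**D**4 are those of [JK08], and **D**0 is our name for the variant without explicit counterexamples.

**Definition 4** Call a grammar $j$ *excessive* if $W_j\not\subseteq L$. In **D**1–**D**4, the answers are elements of $\overline{L}\cup\{\#\}$, with no indication of which conjecture they concern. The teacher must at some time supply a counterexample to:

- **D**1: every excessive conjecture;
- **D**2: the final conjecture, if the learner converges to an excessive grammar;
- **D**3: for every excessive conjecture, that conjecture or a later one;
- **D**4: every excessive grammar that is conjectured infinitely often.

In **D**0, the teacher only sends true reports of the form "$j$ is excessive". It is obliged to report $j$, at some time, only if the learner converges to $j$ and $j$ is excessive.

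A class $\mathcal{L}$ is in **D**$i$ if some learner converges to a grammar for $L$ on every text for every $L\in\mathcal{L}$, with every teacher of that kind.

## 4 Ex-type Learning With Delayed Counterexamples

The main theorem says that none of these restrictions on the teacher reduces what can be learned.

**Theorem 5** [JK08] $\mathbf{NCEx}=\mathbf{D}0=\mathbf{D}1=\mathbf{D}2=\mathbf{D}3=\mathbf{D}4$.

PROOF. Legal answers meet the obligations of **D**1–**D**4 and yield the reports of **D**0. Also, each of the obligations **D**1, **D**3, **D**4 implies that of **D**2. So it suffices to show $\mathbf{NCEx}\subseteq\mathbf{D}2$ and $\mathbf{NCEx}\subseteq\mathbf{D}0$.

Say that $j$ is *refuted* once a number received from the teacher has been enumerated in $W_j$ (for **D**2), or once $j$ has been reported (for **D**0). In both models, only excessive grammars are refuted, and an excessive final conjecture is eventually refuted.

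Let $\mathbf{M}$ witness $\mathcal{L}\in\mathbf{NCEx}$. A *table* is a rule $p$ such that $p(j)=\#$ for all but finitely many $j$, and $p(j)\in W_j$ for the remaining $j$. Coded as finite objects, the tables form an r.e. set. So we can effectively list all pairs $(p,k)$ of a table and a number. On a text $T$ for $L\in\mathcal{L}$, the new learner $\mathbf{M}'$ devotes one stage to each pair in turn.

> **Stage $(p,k)$**
>
> Let $j_0,j_1,\ldots$ be the conjectures of $\mathbf{M}$ in the $p$-run on $T$. Conjecture $\emptyset$ until $T[k]$ has been read. Then keep outputting one fixed grammar for
> $$U=\bigcup\{W_{j_n}\mid n\le k,\ p(j_n)=\#\}$$
> until one of the following is observed:
>
> (i) this grammar is refuted;
>
> (ii) a numerical value of $p$ occurs in $T$;
>
> (iii) $j_n\ne j_k$ for some $n>k$.
>
> **End stage**

Each of these events, if it occurs, is detected in finite time.

*Some stage never ends.* The $p_{\overline{L}}$-run on $T$ is legal, so its conjectures are constant from some step $k$ on. Let $p$ agree with $p_{\overline{L}}$ on the finitely many grammars of this run, and equal $\#$ elsewhere. Then $p$ is a table with no value in $L$, and the $p$-run is this same legal run. None of (i)–(iii) can occur for $(p,k)$. Hence $\mathbf{M}'$ stays forever in this stage or in an earlier one.

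*If a stage never ends, then $U=L$.* In this case $\mathbf{M}'$ converges to its grammar for $U$. Since (i) never occurs, $U\subseteq L$. Since (iii) never occurs, every conjecture of the $p$-run is among $j_0,\ldots,j_k$, and so (L1) holds. Since $p$ is a table and (ii) never occurs, (L2) holds. Thus the $p$-run is legal, and its final conjecture $j_k$ is a grammar for $L$. By (L2), $j_k$ is accepted. Therefore $L=W_{j_k}\subseteq U\subseteq L$. ∎

Immediate yes/no answers to subset queries give a model between **D**0 and **NCEx**, so the theorem covers that model too.

The proof extends to learning with errors. We remove the wrongly generated elements as in [JK08, Theorem 25].

**Corollary 6** *Let $a\in N\cup\{*\}$ and $\mathcal{L}\in\mathbf{NCEx}^a$. For each kind of teacher in Definition 4, some learner converges, on every text for every $L\in\mathcal{L}$, to a grammar for a set $H\subseteq L$ with $H=^aL$.*

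PROOF. Use stages $(p,k,D)$, where $D$ ranges over the finite sets. Conjecture $H=U\cup(W_{j_k}-D)$ in place of $U$, and also end the stage if an element of $D$ occurs in $T$.

With $p,k$ taken from the $p_{\overline{L}}$-run as above and $D=W_{j_k}-L$, the stage cannot end. In any stage that never ends we have $U\subseteq H\subseteq L$. So the $p$-run is legal as before, and $W_{j_k}=^aL$. As $D\cap L=\emptyset$, we get $W_{j_k}\cap L\subseteq H\subseteq L$, and hence $H=^aL$. ∎

## 5 Bc-type Learning With Negative Counterexamples

We turn to (B). The class below is a variant of the one in [JK08, Theorem 45]. Combining self-describing objects with a dense family in this way goes back to the non-union theorems of [Bār74,BB75].

**Definition 7** A *gap* of a nonempty set $L$ is a number $x>\min L$ such that $x\notin L$ and $x+1\notin L$. Let
$$\mathcal{G}=\{L\neq\emptyset\mid L\text{ has no gap and }L=W_{\min L}\}\ \cup\ \{L\mid L\text{ is cofinite and has a gap}\}.$$

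Every member of $\mathcal{G}$ is infinite. We show that a learner with counterexamples cannot even be sure of eventually conjecturing only infinite subsets of the target. This requirement is a computable, set-valued form of generation in the limit [KM24,MPVZ26]. It lets us treat both parts of (B) together.

**Theorem 8** *(a) $\mathcal{G}\in\mathbf{InfEx}$.*

*(b) There is no learner such that, in every legal run on every text for every $L\in\mathcal{G}$, almost all conjectures generate infinite subsets of $L$.*

PROOF. (a) Once $\min L$ is known, output it as long as no gap has appeared. After a gap appears, output a canonical grammar for the complement of the set of negative data seen so far.

(b) Suppose that $\mathbf{M}$ is such a learner. The plan is to make an accepted conjecture generate a number not yet presented, to withhold that number forever, and to repeat.

For finite $F$, approximate $p_F$ by the computable rules
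$$p_{F,k}(j)=\min(W_{j,k}\cap F).$$
For a finite sequence $\tau$, carry out steps $0,\ldots,|\tau|$ of the $p_{F,|\tau|}$-run of $\mathbf{M}$ on $\tau$. Let $U(\tau,F)$ be the union of the languages of the accepted conjectures. The relation $z\in U(\tau,F)$ is r.e.

**Claim 9** *Let $\sigma$ have nonempty content with maximum $m$, and let $F=[0,m]-\mathrm{content}(\sigma)$. Then some $\tau\supseteq\sigma$ satisfies $\mathrm{content}(\tau)\cap F=\emptyset$ and $U(\tau,F)\not\subseteq\mathrm{content}(\tau)$.*

*Proof of the claim.* The language $L=N-(F\cup\{m+1,m+2\})$ belongs to $\mathcal{G}$. Take a text $T\supseteq\sigma$ for $L$, and consider the $p_F$-run on $T$. For each $j$ we have $p_{F,k}(j)=p_F(j)$ for all large $k$. By Remark 3, each accepted conjecture $j_n$ of this run therefore satisfies $W_{j_n}\subseteq U(T[k],F)$ for all large $k$.

If the claim were false, each accepted conjecture would thus generate a finite subset of $L$. Each rejected one receives a true counterexample, since $F\subseteq\overline{L}$. The run would then be legal, yet none of its conjectures would generate an infinite subset of $L$. This contradicts the choice of $\mathbf{M}$ and proves the claim.

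Given $e$, let $\sigma_0$ consist of the single entry $e$. We build $\sigma_0\subseteq\sigma_1\subseteq\cdots$, writing $m_s=\max\mathrm{content}(\sigma_s)$ and $F_s=[0,m_s]-\mathrm{content}(\sigma_s)$.

> **Stage $s$**
>
> 1. Search for a sequence $\tau_s\supseteq\sigma_s$ with no entry in $F_s$, and a number $z_s\in U(\tau_s,F_s)-\mathrm{content}(\tau_s)$.
> 2. Let $m_{s+1}=1+\max(\mathrm{content}(\tau_s)\cup\{z_s\})$. Form $\sigma_{s+1}$ by appending to $\tau_s$ every $x\ne z_s$ with $m_s<x\le m_{s+1}$.
>
> **End stage $s$**

By the claim, every stage ends. By construction, $F_{s+1}=F_s\cup\{z_s\}$. So $T=\bigcup_s\sigma_s$ is a text for a language $L$ with $\overline{L}=\bigcup_sF_s$ and $\min L=e$.

The numbers $e=m_0<m_1<\cdots$ all lie in $L$, and at most one number is missing between two consecutive ones. Hence $L$ has no gap. Since $L$ is r.e. uniformly in $e$, the recursion theorem lets us fix $e$ with $L=W_e$. Then $L\in\mathcal{G}$.

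The $p_{\overline{L}}$-run on $T$ is legal, so by the choice of $\mathbf{M}$ it rejects only finitely many grammars. Choose $s$ so large that $p_{\overline{L}}(j)\in W_{j,|\tau_s|}\cap F_s$ for each of these grammars $j$. As $F_s\subseteq\overline{L}$, the rule $p_{F_s,|\tau_s|}$ agrees with $p_{\overline{L}}$ on every conjecture of the run, accepted or rejected. Remark 3 and (L1) now give $U(\tau_s,F_s)\subseteq L$. But $z_s\in U(\tau_s,F_s)$ and $z_s\notin L$, a contradiction. ∎

**Corollary 10** [JK08] $\mathbf{InfEx}-\mathbf{NCBc}\ne\emptyset$ *and* $\mathbf{InfEx}-\mathbf{NCEx}^*\ne\emptyset$.

PROOF. The members of $\mathcal{G}$ are infinite, so an **NCBc**-learner for $\mathcal{G}$ would contradict Theorem 8(b). If $\mathcal{G}$ were in $\mathbf{NCEx}^*$, the **D**2-learner of Corollary 6 would contradict it as well. ∎

Finally we prove (C). The key idea is Jain and Kinber's: a known non-member of the target is used to signal that an enumeration has succeeded.

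**Theorem 11** [JK08] $\mathcal{E}\in\mathbf{NCBc}^1$.

PROOF. On a text $T$ for $L$, first conjecture $N$. If this is accepted, repeat it forever. Otherwise we obtain some $c\notin L$. Set $e=0$, and in round $n=0,1,\ldots$ conjecture in turn the two r.e. sets
$$W_e\qquad\text{and}\qquad W_e\cup\{x\mid x=c\text{ and }\mathrm{content}(T[n])\subseteq W_e\}.$$
Keep $e$ if the first is accepted and the second is rejected. Otherwise increase $e$ by one.

Thus $e$ is kept in round $n$ exactly when $\mathrm{content}(T[n])\subseteq W_e\subseteq L$. This holds for all $n$ if $W_e=L$, and fails for all large $n$ otherwise. So $e$ settles on the least grammar for $L$, and from then on every conjecture generates $L$ or $L\cup\{c\}$. ∎

## 6 Conclusions

The proofs of (A) and (B) rest on one fact: a successful run rejects only finitely many distinct grammars. In Theorem 5 this allows the teacher's answers to be guessed. In Theorem 8 it makes a time-bounded replay eventually exact.

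The learner of Theorem 11 escapes the second argument by drawing counterexamples forever. Theorem 8 shows that this is unavoidable, since no $\mathbf{NCBc}^*$-learner for $\mathcal{E}$ can eventually make only errors of omission.
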